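# N-POMDPs with Static or Rarely Mixing Hidden States: A Number of α-Vectors Polylogarithmic in the Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

A POMDP policy is easier to explain when it uses few α-vectors, and the N-POMDP problem asks how well one can do with N of them per time step. The usual analysis pays for an approximation at every step, so the N it requires grows polynomially with the horizon T. We show that it is enough to pay when the Bayes filter forgets. Our policies are deterministic, time-dependent and greedy on the exact belief. Their vectors are scores, which need not be values of plans.

Consider a finite-horizon problem with d hidden states and rewards in [0, 1], and a policy graph whose α-vectors have span at most Δ ≥ 1. The randomized algorithm α-tilt compresses the graph to $L(CL/\varepsilon)^{(d-1)/2}$ vectors per time step and visible state, where $L=\log(2dT/\varepsilon)$ and C is an absolute constant. The expected loss is at most $\varepsilon\Delta(1+K)$. Here K bounds the expected number of belief updates that do more than reweight and relabel the hidden states. For adaptive management with a fixed unknown model, K = 0, so N is polylogarithmic in T for fixed d and ε. The algorithm uses polynomially many simulations and linear programs. When $T\ge 1+(K+1)\Delta$ with Δ an integer, the loss bound is optimal in the worst case up to a factor $O(L^3)$.

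## Introduction

Conservation managers must often act while they are still learning how an ecosystem works. Such adaptive management problems are POMDPs whose hidden state is the identity of the correct model (Chadès et al. 2012). Their solutions can contain far more α-vectors than a manager can inspect. Dujardin, Dietterich, and Chadès (2015; 2017) therefore proposed to limit a policy to N vectors per time step, and Ferrer-Mestres et al. (2021) extended the approach to mixed observability. These works search for a good set of N vectors. They leave open how large N must be for a good policy to exist.

The standard answer is discouraging. With d hidden states, N vectors approximate a value function to within order $N^{-2/(d-1)}$. Adding this error over T steps leads to N of order $(T/\varepsilon)^{(d-1)/2}$. On that analysis, a manager who makes more frequent decisions needs a much more complicated rule for each one.

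We show that, up to logarithms, the horizon can be replaced by a measure of how much the belief update forgets. When the hidden state is static, the update is essentially reversible, and a number of vectors polylogarithmic in T suffices. This number does not depend on the numbers of actions, observations or visible states. No assumption is made on how informative the observations are.

We begin with the model, earlier work and the main theorem. We then describe α-tilt and prove its guarantee. A nearly matching lower bound, some applications and a discussion of the limitations complete the paper.

## POMDPs, N-POMDPs and the cost of forgetting

### POMDPs and related work

We use the mixed-observability formulation. An ordinary POMDP is the case of a single visible state. All sets below are finite.

- The time steps are $t=0,\dots,T-1$.
- The hidden state is $s_t\in S=\{1,\dots,d\}$, with $d\ge2$ and $s_0\sim b_0$.
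- The visible state is $x_t$, with $x_0$ fixed.
- Action a earns $r_{t,x,a}(s)\in[0,1]$.
- The observation z and the next hidden state $s'$ are drawn with probability $M_{t,x,a,z}(s,s')$. The next visible state is a function of $(t,x,a,z)$.

We write $M_z$ when the other indices are clear, and $\ell_z(s)=\sum_{s'}M_z(s,s')$. Thus $\sum_z\ell_z(s)=1$. The norm $\|\cdot\|$ is the $\ell_1$ norm, $|\cdot|_2$ is the Euclidean norm, and logarithms are natural. The *span* of a vector is its largest entry minus its smallest. The belief is a row vector, updated by

$$b_{t+1}=b_tM_{z_t}/\|b_tM_{z_t}\|.$$

A *policy graph* has a finite set $\Gamma_t$ of nodes at each time. Node j has a visible state $x_j$, an action $a_j$, and for each z a successor $j[z]\in\Gamma_{t+1}$ with the appropriate visible state. Its α-vector is

$$\alpha_j=r_{t,x_j,a_j}+\sum_z M_{t,x_j,a_j,z}\,\alpha_{j[z]},\tag{1}$$

and the vectors at time T are zero. We write $\Gamma_t(x)$ for the nodes with $x_j=x$. The set $\Gamma_0$ consists of a root $j_0$ with visible state $x_0$, and the value of the graph is $V=\alpha_{j_0}\cdot b_0$. Some policy graph is optimal (Smallwood and Sondik 1973). Finite-horizon point-based backups also produce such graphs.

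Existing guarantees accumulate a one-step error over the horizon, or over the effective horizon of a discounted problem. This holds for point-based value iteration (Pineau, Gordon, and Thrun 2006), for policies that are constant on belief cells (Yoon and Kim 2026), and for the quantized controllers of Kutay, Eryilmaz, and Shroff (2026). The α-min-2 algorithms (Dujardin, Dietterich, and Chadès 2017) address the one-step problem

$$\min_{\tilde\Gamma\subseteq\Gamma,\ |\tilde\Gamma|\le N}\ \max_b\Big[\max_{j\in\Gamma}\alpha_j\cdot b-\max_{j\in\tilde\Gamma}\alpha_j\cdot b\Big],\tag{2}$$

with worst-case time bounds exponential in $|\Gamma|$. For vectors of span at most Δ, the optimum of Problem 2 is $O_d(\Delta N^{-2/(d-1)})$ (Dudley 1974; Bronshteyn and Ivanov 1975). This gives the standard answer above.

Polynomial growth in T cannot be avoided if the N vectors must themselves form a policy graph. Such a graph is a read-once branching program of width N. Deciding the sign of a coin's bias of order $T^{-1/2}$ from T tosses, with success probability 2/3, requires width $T^{\Omega(1)}$ (Braverman, Garg, and Woodruff 2020; Braverman, Garg, and Zamir 2021). That problem has only two hidden states, and they are static.

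### N-POMDPs

**Definition 1.** *An N-policy gives, for each $(t,x)$, a list of at most N vectors in $\mathbb R^d$, each labelled with an action. At belief $b_t$ it plays the action of the first vector γ that maximizes $\gamma\cdot b_t$. Its value is its expected total reward.*

This is the usual way of executing α-vectors. The α-min algorithms only produce vectors of the form (1), which are also lower bounds on the optimal value. We allow arbitrary vectors and judge them by the reward that they earn.

### The cost of forgetting

**Definition 2.** *A matrix $M_z$ is mixing if one of its rows or columns has at least two nonzero entries. Let K be the maximum, over policies, of the expected number of steps at which the matrix of the observed z is mixing. Let*

$$D=\sum_{t=0}^{T-1}\max_{x,a,s}\sum_{z:\,\ell_z(s)>0}\ell_z(s)\log\frac{\ell_z(s)^d}{|\det M_z|},\qquad F=\min(K,\ D/d).$$

A non-mixing update only reweights and relabels the hidden states. The quantity D bounds the contraction of volume in the belief simplex, and it is infinite if some nonzero $M_z$ is singular. It is nonnegative because $|\det M_z|\le\prod_{s'}\ell_z(s')$ and relative entropies are nonnegative. Hence $0\le F\le T$.

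**Theorem 1.** *There is an absolute constant C with the following property. Take any model as above, any policy graph of value V whose α-vectors have span at most Δ, where $\Delta\ge1$, and any $\varepsilon\in(0,1]$. Put*

$$L=\log\frac{2dT}{\varepsilon},\qquad N=\Big\lfloor L\Big(\frac{CL}{\varepsilon}\Big)^{(d-1)/2}\Big\rfloor.\tag{3}$$

*Then α-tilt returns an N-policy whose value, averaged over the random draws of the algorithm, is at least*

$$V-\varepsilon\Delta(1+F).$$

*In particular, some N-policy attains this bound. The algorithm solves one linear program per node. Its other work consists of a number of real arithmetic operations (including exp and log) and random draws that is polynomial in T and in the sizes of the model and the graph.*

## The α-tilt algorithm

The algorithm first replaces each $\alpha_j$ by a tilted vector $\beta_j$. For a temperature τ, these vectors define a *soft policy*. At time t, this policy draws a node $J_t\in\Gamma_t(x_t)$ with probability

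$$\pi_t(j\mid x_t,b_t)\ \propto\ \exp(\beta_j\cdot b_t/\tau)\tag{4}$$

and plays its action. Call $I_{t+1}=J_t[z_t]$ the *arrival node*, and put $I_0=j_0$. The graph would continue from the arrival node, whereas the soft policy forgets it and draws again.

The tilt at time t records how often each arrival node occurs together with each hidden state. These frequencies depend only on earlier tilts, so they can be estimated in one forward pass. The algorithm then adds a random constant to each vector and deletes the dominated ones.

**Algorithm 1** α-tilt

1. Set $\tau=\varepsilon\Delta/(20dL)$, and let N be given by (3).
2. For $t=0,\dots,T-1$:
   - Simulate $R_t=dT|\Gamma_t|$ fresh independent runs of the soft policy up to time t.
   - For $j\in\Gamma_t$ and $s\in S$, let $c(j,s)$ count the runs with $(I_t,s_t)=(j,s)$.
   - Set $w(j,s)=1+c(j,s)+\frac1{dT}\sum_{s'}c(j,s')$.
   - Set $\beta_j(s)=\alpha_j(s)+\tau\log w(j,s)$.
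3. For every node j before time T, draw an independent standard Gumbel variable $G_j$. Set $\gamma_j=\beta_j+\tau G_j\mathbf 1$, with label $a_j$.
4. For each $(t,x)$, keep the vectors $\gamma_j$, $j\in\Gamma_t(x)$, that are maximal at some belief. If more than N remain, keep any N of them.

A pair $(t,x)$ with no node is never reached, and its list is arbitrary. Each test in step 4 is a linear feasibility problem, and the remaining complexity claim of Theorem 1 follows from the value of $R_t$.

**Remark.** Several ingredients are classical. Weighting a softmax by choice frequencies is the update of Blahut (1972), and it appears in rational inattention (Matějka and McKay 2015). Delecki et al. (2024) use softmax policies built from α-vectors for robustness. Step 3 uses the Gumbel representation of the softmax (McFadden 1974). Charging for erased information is in the spirit of Landauer (1961) and of entropy bounds for random matrix products (Ledrappier 1984). The new step is the potential argument of Proposition 2, which shows that repeated resampling does not incur a separate loss each time.

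### The tilted vectors

Let $p_t$ be the law of $(I_t,s_t)$ under the soft policy. Let $\bar w_t$ be w normalized to a probability on $\Gamma_t\times S$, and put $\kappa_t=\mathrm{KL}(p_t\,\|\,\bar w_t)$.

**Proposition 1.** *Every $\beta_j$ has span at most $2\Delta$. Averaged over the simulations, $\mathbb E\kappa_t\le2/T$.*

*Proof.* Put $c=\sum_s c(j,s)$. The ratio of two entries of $w(j,\cdot)$ is at most

$$\frac{1+c+c/(dT)}{1+c/(dT)}\le1+dT.$$

Since $\tau\log(1+dT)\le\tau L\le\Delta$, the first claim follows.

The second claim is the standard bound for add-one estimation. The sum of w over $\Gamma_t\times S$ is $R_t(1+2/T)$. Given the earlier simulations, $c(j,s)$ is binomial with parameters $R_t$ and $p=p_t(j,s)$. For $p>0$ we therefore have

$$\mathbb E\frac1{w(j,s)}\le\mathbb E\frac1{1+c(j,s)}\le\frac1{(R_t+1)p}.$$

Jensen's inequality gives $\mathbb E\log(p/\bar w_t(j,s))\le\log(1+2/T)$. Averaging with weights $p_t$ finishes the proof. □

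### The loss of the soft policy

In this subsection and the next, the vectors $\beta_j$ are fixed and probabilities refer to one run of the soft policy.

**Definition 3.** *A tracker is a process $(n_t)$ in which $n_0$ is independent of the run and $n_{t+1}$ is a function of $(t,n_t,x_t,a_t,z_t)$. Each $n_t$ determines a belief $\hat b_t$. The tracker has accuracy η if $\mathbb E\|b_t-\hat b_t\|\le\eta$ for all $t<T$. Its cost is*

$$\Lambda=H(n_T)-H(n_0)+\sum_{t=0}^{T-1}\big[H(n_t\mid U_t)-H(n_{t+1}\mid U_t)\big],$$

*where $U_t=(J_t,s_t,z_t,s_{t+1})$.*

We use two kinds of tracker. In the first, $n_t$ takes finitely many values and H is Shannon entropy. In the second, $n_t$ has a bounded density with respect to the uniform probability on the simplex, and its entropy is the corresponding differential entropy. All entropies are finite in both cases. Trackers appear only in the analysis.

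**Proposition 2.** *If there is a tracker of accuracy η and cost Λ, then the value of the soft policy is at least*

$$V-\tau\Lambda-\tau\sum_t\kappa_t-2T\Delta\eta.$$

*Proof.* For $J\in\{I_t,J_t\}$, define the potential

$$\Phi_t(J)=\mathbb E\,\alpha_J(s_t)+\tau H(n_t\mid J,s_t).$$

We follow it through the two halves of a time step.

*Resampling.* We claim that

$$\Phi_t(J_t)\ge\Phi_t(I_t)-\tau\kappa_t-2\Delta\eta.\tag{5}$$

Drop the index t from $n,x,s,b,\hat b$. Since J determines x, the chain rule gives

$$H(n\mid J,s)=H(n\mid x,s)+H(x,s)-H(J,s)+H(J\mid n,x,s).$$

If $p^J$ is the law of $(J,s)$, then

$$-H(J,s)=\mathbb E\log\bar w_t(J,s)+\mathrm{KL}(p^J\|\bar w_t).$$

Both choices of J are functions of the observed history and the random draws of the policy. Given these, s has law b, so $\mathbb E\beta_J(s)=\mathbb E[\beta_J\cdot b]$. Combining these facts,

$$\Phi_t(J)=A_t+\mathbb E[\beta_J\cdot b]+\tau H(J\mid n,x,s)+\tau\,\mathrm{KL}(p^J\|\bar w_t),\tag{6}$$

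where $A_t$ is the same for both choices of J.

The Gibbs variational formula states that

$$g_x(b):=\tau\log\sum_{j\in\Gamma_t(x)}e^{\beta_j\cdot b/\tau}=\max_q\Big[\sum_jq_j\,\beta_j\cdot b+\tau H(q)\Big],\tag{7}$$

where q ranges over probabilities on $\Gamma_t(x)$. The maximum is attained by (4).

Given $(b,n,x,s)$, the node $J_t$ has law (4). Conditioning further on b can only reduce its entropy, and KL is nonnegative. Hence (6) gives

$$\Phi_t(J_t)\ge A_t+\mathbb E\,g_x(b).$$

By Proposition 1, $|\beta_j\cdot(b-\hat b)|\le\Delta\|b-\hat b\|$ for every j. The same bound then holds for $|g_x(b)-g_x(\hat b)|$. Apply (7) at $\hat b$, taking for q the law of $I_t$ given $(n,x)$. This gives

$$\begin{aligned}\mathbb E[\beta_{I_t}\cdot b]+\tau H(I_t\mid n,x,s)&\le\mathbb E[\beta_{I_t}\cdot\hat b]+\tau H(I_t\mid n,x)+\Delta\eta\\&\le\mathbb E\,g_x(\hat b)+\Delta\eta\\&\le\mathbb E\,g_x(b)+2\Delta\eta.\end{aligned}$$

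For $J=I_t$, the last term of (6) is $\tau\kappa_t$. This proves (5).

*Transition.* Let $r_t$ be the reward earned at time t. By (1),

$$\mathbb E\,\alpha_{J_t}(s_t)=\mathbb E\,r_t+\mathbb E\,\alpha_{I_{t+1}}(s_{t+1}).$$

Given $(J_t,s_t)$, the pair $(z_t,s_{t+1})$ is independent of $n_t$. Thus $H(n_t\mid J_t,s_t)=H(n_t\mid U_t)$. Also $(I_{t+1},s_{t+1})$ is a function of $U_t$, so $H(n_{t+1}\mid I_{t+1},s_{t+1})\ge H(n_{t+1}\mid U_t)$. Therefore

$$\mathbb E\,r_t+\Phi_{t+1}(I_{t+1})\ge\Phi_t(J_t)-\tau\big[H(n_t\mid U_t)-H(n_{t+1}\mid U_t)\big].\tag{8}$$

Sum (5) and (8) over t. The result follows from $\Phi_0(I_0)=V+\tau H(n_0)$ and $\Phi_T(I_T)\le\tau H(n_T)$. □

Up to the small errors in (5), resampling can lose value only by increasing the conditional entropy of the tracker. That entropy is bounded, and it falls only when the tracker erases information.

### Trackers that erase little

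**Proposition 3.** *There is a tracker of accuracy $\tau/(2T\Delta)$ and cost at most $14dL(1+F)$.*

*Proof.* For a vector $u\ge0$, a belief b and a scalar $c\ge0$, the triangle inequality gives

$$\big\|u-\|u\|b\big\|\le2\|u-cb\|.\tag{9}$$

*Propagation of errors.* Write $\hat b^z$ for the tracker's next belief after observation z. Suppose that $\|b_0-\hat b_0\|\le\delta_0$ and that every update satisfies

$$\sum_z\big\|\hat bM_z-\|\hat bM_z\|\,\hat b^z\big\|\le\delta_1.$$

We claim that

$$\mathbb E\|b_t-\hat b_t\|\le2(\delta_0+t\delta_1).\tag{10}$$

Condition on $n_0$ and on the random seeds of the policy, so that actions are functions of the observation sequence ω. Choose actions arbitrarily after impossible sequences. Define $u_\emptyset=b_0$, $c_\emptyset=1$ and

$$u_{\omega z}=u_\omega M_z,\qquad c_{\omega z}=c_\omega\|\hat b_\omega M_z\|.$$

The numbers $c_\omega$ sum to one over the sequences of each length, and

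$$\sum_z\|u_{\omega z}-c_{\omega z}\hat b_{\omega z}\|\le\|u_\omega-c_\omega\hat b_\omega\|+c_\omega\delta_1.$$

At length t, these errors therefore sum to at most $\delta_0+t\delta_1$. Since $u_\omega$ is the probability of ω times the true belief after ω, (9) gives (10).

*A tracker for K.* Let $m=\lceil16dT^2\Delta/\tau\rceil$. For a nonzero vector $u\ge0$ with largest entry $u^*$, define an integer vector

$$[u](s)=\min\big(m^2,\ \lfloor m\log(u^*/u(s))\rfloor\big),$$

with value $m^2$ when $u(s)=0$. Since $1-e^{-1/m}\le1/m$ and $e^{-m}\le1/m$,

$$0\le u^*e^{-[u](s)/m}-u(s)\le u^*/m.\tag{11}$$

The state of the tracker is an integer vector n, and its belief is $\hat b(s)\propto e^{-n(s)/m}$. Start from $n_0=[b_0]$. Zero matrices are never observed and can be ignored. The other matrices act as follows.

- If $M_z$ is mixing, set $n'=[\hat bM_z]$.
- Otherwise there is a permutation σ, fixed for each matrix, with $M_z(s,s')=\ell_z(s)\mathbf 1_{s'=\sigma(s)}$. Set $n'(\sigma(s))=n(s)+[\ell_z](s)$.

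By (9) and (11), we may take $\delta_0=2d/m$. A mixing z contributes at most $2d\|\hat bM_z\|/m$ to the one-step error. A non-mixing z contributes at most $2\max_s\ell_z(s)/m$. As $\sum_z\max_s\ell_z(s)\le d$, we may take $\delta_1=4d/m$. By (10), the tracker has accuracy $8dT/m\le\tau/(2T\Delta)$.

All entries of $n_t$ lie between 0 and $(T+1)m^2$. So $n_t$ takes at most $W=(1+(T+1)m^2)^d$ values. The variable $U_t$ determines the matrix used at step t. When that matrix is non-mixing, the map $n\mapsto n'$ is injective and preserves entropy. When it is mixing, the entropy falls by at most $\log W$. Hence $\Lambda\le(1+K)\log W$.

Put $Q=2dT/\varepsilon\ge4T$. Then $m=\lceil320d^2T^2L/\varepsilon\rceil\le100Q^3$, and $1+(T+1)m^2\le10^4Q^7\le Q^{14}$. Thus $\Lambda\le14dL(1+K)$.

*A tracker for D.* Suppose that $D<\infty$, so that every nonzero $M_z$ is invertible. Let $\delta=\tau/(8T\Delta)$ and $n_0=(1-\delta)b_0+\delta\xi$, where ξ is uniform on the simplex. Update $n_t$ by Bayes' rule, and put $\hat b_t=n_t$. Then (10) holds with $\delta_0=2\delta$ and $\delta_1=0$, which gives the required accuracy.

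The map $n\mapsto nM_z/\|nM_z\|$ is injective on the simplex, with Jacobian $|\det M_z|/\|nM_z\|^d$. This is at least $|\det M_z|$, so the densities remain bounded. The change of variables formula gives

$$H(n_t\mid U_t)-H(n_{t+1}\mid U_t)=\mathbb E\log\frac{\|n_tM_{z_t}\|^d}{|\det M_{z_t}|}.$$

Given $(n_t,J_t,s_t)$, the observation has law $(\ell_z(s_t))_z$. The numbers $\|n_tM_z\|$ also form a probability vector in z. Nonnegativity of KL gives

$$\mathbb E\log\|n_tM_{z_t}\|\le\mathbb E\log\ell_{z_t}(s_t).$$

The entropy differences thus sum to at most D. Finally, $H(n_T)\le0$, $H(n_0)=(d-1)\log\delta$ and $1/\delta=80QL\le Q^6$. Hence $\Lambda\le D+6dL\le14dL(1+D/d)$.

The better of the two trackers satisfies the proposition. □

### The number of surviving vectors

The soft policy may use every node of the graph. We now show that few vectors survive step 4, however many there were at the start. The proof applies the net argument of Dudley (1974) and Bronshteyn and Ivanov (1975), in the parametrization of Minty (1962), to a random upper envelope.

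**Proposition 4.** *Let $k=d-1$ and $k\tau\le\Delta$. Take finitely many vectors $\beta_j$ of span at most $2\Delta$, and let $\gamma_j=\beta_j+\tau G_j\mathbf 1$ with independent standard Gumbel variables $G_j$. Put*

$$P=(4e)^k\big(\Delta/(k\tau)\big)^{k/2}.$$

*For every positive integer y, with probability at least $1-P\exp(-ye^{-k})$, at most $Py$ of the $\gamma_j$ are maximal at some belief.*

*Proof.* Let u be the first k coordinates of b. Write $\gamma_j\cdot b=\beta_j(d)+\tau G_j+\theta_j\cdot u$, where $\theta_j\in[-2\Delta,2\Delta]^k$. Put $\lambda=2\Delta k$ and, for $v\in\mathbb R^k$, define

$$f_j(v)=\beta_j(d)+\tau G_j+\theta_j\cdot v-\frac{|\theta_j|_2^2}{2\lambda}.$$

Suppose that $\gamma_j$ is maximal at u, and let $v_j=u+\theta_j/\lambda$. For every i and v, expanding the square gives

$$f_j(v)-f_i(v)\ge\frac{|\theta_j-\theta_i|_2^2}{2\lambda}+(\theta_j-\theta_i)\cdot(v-v_j)\ge-\frac\lambda2|v-v_j|_2^2.\tag{12}$$

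The vector $v_j+\mathbf 1/k$ is nonnegative, and its coordinates sum to at most 3. Round these coordinates down to multiples of $h=\sqrt{\tau/(k\Delta)}$, and subtract $\mathbf 1/k$ again. Since $hk\le1$, the resulting point v lies in a deterministic set of size at most

$$\binom{\lfloor3/h\rfloor+k}{k}\le\Big(e\Big(1+\frac3{hk}\Big)\Big)^k\le P.$$

Moreover, $\lambda|v-v_j|_2^2/2\le\Delta k^2h^2=k\tau$. By (12), every surviving index is within $k\tau$ of $\max_if_i(v)$ at some point v of this set.

Fix such a v. The variables $e^{-f_j(v)/\tau}$ are independent and exponentially distributed. Realize them as the first points of independent Poisson processes, and rescale time so that the superposition has rate one. Let E be its first point. The number of indices within $k\tau$ of the maximum is at most the number of points in $[E,e^kE]$.

Given E, this number of points is one plus a Poisson variable of mean $(e^k-1)E$. As E is standard exponential, the number is geometric, and it exceeds y with probability $(1-e^{-k})^y$. A union bound over v finishes the proof. □

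*Proof of Theorem 1.* By Propositions 1–3, the value of the soft policy, averaged over the simulations, is at least

$$V-14\tau dL(1+F)-3\tau.$$

Fix the simulations, and consider the greedy policy that uses all the $\gamma_j$. At a fixed belief, its maximizer is almost surely unique and has law (4). The Gumbel variables at time t are independent of the trajectory up to that time. So the value of this greedy policy, averaged over the $G_j$, equals that of the soft policy. Deleting vectors that are nowhere maximal changes no decision.

It remains to account for the limit N. Apply Proposition 4 with

$$y=\big\lceil e^k\log(PT^2\Delta/\tau)\big\rceil.$$

We have $1\le\Delta/(k\tau)\le40L/\varepsilon$ and $y=O(ke^kL)$. Hence $Py\le L(CL/\varepsilon)^{k/2}$ for an absolute constant C. A given list is therefore truncated with probability at most $\tau/(T^2\Delta)\le\tau/T^2$.

By the same independence, the trajectory meets a truncated list with probability at most $\tau/T$. Total rewards lie in $[0,T]$, so truncation costs at most τ in expectation. The total expected loss is at most

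$$14\tau dL(1+F)+4\tau\le0.7\,\varepsilon\Delta(1+F)+0.1\,\varepsilon\Delta.\qquad\square$$

## A lower bound and applications

### The bound is nearly optimal

**Theorem 2.** *Let $d\ge2$, $N\ge1$, $\Delta\ge1$, $K\ge0$ and $T\ge1+(K+1)\Delta$ be integers. There is a model with d hidden states, one visible state, horizon T and exactly K mixing steps with the following properties. It has an optimal graph whose α-vectors have span at most Δ, and every N-policy loses at least*

$$\frac{\Delta(1+K)}{2400}\,N^{-2/(d-1)}.$$

*Proof.* Put $k=d-1$, $\rho=N^{-1/k}/10$ and $m=\lceil1/\rho\rceil$. Divide $[0,1]^k$ into $m^k$ equal cubes. Their centres form a set Y, which serves as both the action set and the observation set. For $u,v\in Y$, define a belief and a quadratic scoring rule by

$$b^u=\Big(\frac{u_1}k,\dots,\frac{u_k}k,\ 1-\sum_i\frac{u_i}k\Big),\qquad r^v(s)=\frac{1+2v_s-|v|_2^2/k}3,$$

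where $v_d=0$. Then $r^v\in[0,1]^d$ and

$$(r^u-r^v)\cdot b^u=\frac{|u-v|_2^2}{3k}.\tag{13}$$

Let $b_0$ be the average of the $b^u$. Step 0 pays nothing and uses the diagonal matrices $M_u(s,s)=b^u(s)/(|Y|b_0(s))$. It is followed by $K+1$ rounds of Δ steps, in which action v pays $r^v$. Any later steps pay nothing. At the last step of each of the first K rounds, $M_u(s,s')=b^u(s')/|Y|$. All other matrices are the identity divided by $|Y|$.

There are exactly K mixing steps. Whatever the actions, the belief throughout a round is $b^u$, with u uniform on Y. By (13), it is optimal to remember u and play it.

Within a round, an α-vector of this graph is a constant vector plus $r^u$ times the number of steps left in the round. The constant does not depend on u. Each entry of the root vector is a common constant plus an average of numbers in $[0,\Delta]$. All spans are therefore at most Δ.

At a given step, an N-policy uses at most N actions. The balls of radius $\rho\sqrt k$ around them have total volume at most $N(\rho\sqrt{2\pi e})^k\le1/2$. So at least half of the cubes contain a point outside these balls. The centre of such a cube is at distance at least $\rho\sqrt k/2$ from every action used.

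By (13), each of the $(K+1)\Delta$ paying steps loses at least $\rho^2/24=N^{-2/k}/2400$ in expectation. □

For the N of Equation 3, we have $N^{-2/(d-1)}\ge\varepsilon/(CL^3)$. In the range of Theorem 2, the loss bound $\varepsilon\Delta(1+K)$ is thus optimal in the worst case up to a factor $O(L^3)$, with an absolute implied constant.

### Adaptive management

In a hidden-model MDP, the hidden state selects one of d MDPs and never changes. The observation is the next visible state. Every $M_z$ is diagonal, so $K=0$.

**Corollary 1.** *Every hidden-model MDP with d models, horizon T and rewards in [0, 1] has an N-policy within $\varepsilon T$ of the optimum, with N given by (3). If rewards are paid only at the last step, the same N gives a policy within ε of the optimum.*

*Proof.* Apply Theorem 1 to an optimal graph, with $\Delta=T$ in the first case and $\Delta=1$ in the second. □

The second case covers maximizing the probability that a population survives until a given date. With two candidate models, $O(\varepsilon^{-1/2}\log^{3/2}(4T/\varepsilon))$ belief thresholds per time step and visible state suffice. The standard analysis asks for order $\sqrt{T/\varepsilon}$.

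### Moving hidden states

*Seasonal change.* If the hidden state can change only at K specified steps, then $F\le K$, however many decisions are made between those steps.

*Posterior-deterministic models* (Fijalkow et al. 2026). Here each row of $M_z$ has at most one nonzero entry. Add the support of the belief to the visible state. Rows outside the support can then be redefined freely, so $M_z$ can be made non-mixing unless it merges two states of the support. The size of the support never increases, and each merge reduces it. Theorem 1 applies to this augmented model with $K\le d-1$ and $\Delta=T$.

*Finely sampled dynamics.* Suppose that $M_z(s,s')=B(s,s')\Omega(s',z)$, with transition matrix B and observation matrix Ω. The inner sum in the definition of D equals

$$-\log|\det B|+\sum_{s'}\mathrm{KL}\big((\ell_z(s))_z\,\|\,\Omega(s',\cdot)\big).$$

Suppose that each B samples, at interval $1/T$, a continuous-time chain with exit rates at most q. Then $-\log\det B\le dq/T$. Suppose also that any two rows of each Ω have relative entropy at most $\iota/T$. By convexity, the second term is then at most $d\iota/T$. Hence $F\le q+\iota$ at every sampling frequency.

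## Discussion

The worst-case price of a compact policy is governed, up to logarithms, by the number of mixing updates and not by the number of decisions. Problem 2 does not reveal this, because it measures each approximation separately. α-tilt instead adjusts the vectors at each time to the nodes that its earlier choices lead to. It also avoids the search over subsets that makes the α-min-2 time bounds exponential.

The results have four main limitations. First, the guarantee is relative to the input graph and holds at the initial belief. α-tilt does not compute the best N-policy of a given instance, and we have not tested it on benchmarks. Second, the lists depend on time. A discounted problem can be truncated and treated in the same way, but this does not give the single stationary list required by the infinite-horizon N-POMDP. Third, K counts steps at which the belief update mixes, and not actual changes of the hidden state. A small risk of unobserved change at every step, combined with strong observations, can make F of order T. Theorem 1 then gives no improvement in the horizon dependence. Finally, we do not know whether the factors of $\log T$ are necessary when $K=0$.
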